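# TIGHT COMMUNICATION BOUNDS FOR HIGH-DIMENSIONAL RELATIVELY SMOOTH OPTIMIZATION WITH UNLIMITED LOCAL COMPUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lower bounds for relatively smooth optimization restrict algorithms to gradient information. An agent in a distributed system, however, knows its entire cost and may send any summary of it. We prove lower bounds for all randomized protocols with unlimited local computation and bounded message length. The setting has $K\ge2$ convex local costs that are smooth relative to a known kernel, with a relatively strongly convex average and condition number $\kappa$. For a worst-case kernel and polynomially large dimension $M$, order $\kappa\ln(1/\varepsilon)$ rounds are necessary for relative accuracy $\varepsilon$, even with messages of $\exp(M^{c})$ bits for a small constant $c$. Mirror descent is therefore round-optimal among all such protocols. In the same regime, for $\varepsilon\le1/\kappa$, we determine the optimal total number of agent contacts up to a constant factor. We also prove round lower bounds for peer-to-peer networks, for the entropy on the simplex, and for the Euclidean kernel.

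***Index Terms*—** Distributed learning, relative smoothness, communication complexity, partial participation, mirror descent.

## 1. INTRODUCTION AND RELATED WORKS

Suppose that agent $k$ out of $K$ holds a convex cost $J_k:\mathbb R^M\to\mathbb R$, and that the agents seek:

$$w^o\triangleq\arg\min_w J(w),\qquad J(w)\triangleq\frac1K\sum_{k=1}^KJ_k(w)\tag{1}$$

For a differentiable function $f$, write:

$$D_f(x,y)\triangleq f(x)-f(y)-\nabla f(y)^{\mathsf T}(x-y)\tag{2}$$

Following [2, 3], the cost $J$ is $\delta$-smooth and $\nu$-strongly convex relative to a kernel $h$ if $\nu D_h\le D_J\le\delta D_h$. Let $\kappa\triangleq\delta/\nu$. The mirror descent recursion

$$w_i=\arg\min_w\ \nabla J(w_{i-1})^{\mathsf T}w+\delta D_h(w,w_{i-1})\tag{3}$$

uses one round of communication per step. It satisfies [3, Theorem 3.1]:

$$J(w_i)-J(w^o)\le\delta D_h(w^o,w_0)\min\left\{(1-\nu/\delta)^i,\ 1/i\right\}\tag{4}$$

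Jegnell and Vlaski [1] carried (3) over to federated systems with sampled agents. Under a gradient noise condition, they proved linear convergence up to an error floor. Their work raises the question of how much communication relatively smooth problems require. This has two parts: how many rounds are needed, and how often agents must participate.

For centralized methods, Dragomir, Taylor, d'Aspremont and Bolte [4] showed that the rate $1/i$ is optimal among span-type methods that access $J$ and $h$ through first-order oracles. Aguirre and Ostrovskii [5] proved that deterministic first-order methods need $\Omega(\delta/\varepsilon)$ queries for the entropy on the simplex. Variance reduction under relative smoothness is studied in [6–8], under additional regularity conditions on $h$.

### 1.1. Lower Bounds in Distributed Optimization

The results of [4, 5] do not limit a distributed protocol. Their hard functions hide information from gradient queries, but nothing in $J_k$ is hidden from agent $k$. The agent may solve local subproblems exactly, send Hessians, or send a compressed model of its whole cost. Heavy computation between rounds is also the premise of statistical preconditioning [9], a main application of relative smoothness.

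The same gap arises in the Euclidean theory. The multi-round bounds of Arjevani and Shamir [10] and the network bounds of [11] restrict the vectors that agents can form. Without that restriction, [10] treats a single round. The bounds of [12] concern gradient and proximal oracles, and those of [13, 14] count bits rather than rounds. Trade-offs between rounds and bits are known for low-dimensional linear programs [15].

Our main result, Theorem 1, places no restriction on how messages are computed. It gives lower bounds on rounds, on agent contacts, and on rounds over a network. Theorem 2 supplies a gradient-only scheme which, together with (3), shows that the first two bounds are tight. Theorem 3 treats two standard kernels.

The lower bounds draw on pointer chasing [16], round elimination [17, 18], secret sharing [19], and the polynomial set systems of [20]. Packing exponentially many nearly orthogonal directions into a convex cost also appears in [21]. We combine these tools to store an exponentially large tree in polynomial dimension, in such a way that the relative condition number grows only linearly with its depth.

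## 2. PROBLEM AND ALGORITHM FORMULATION

All parties know $h$, $\delta$, $\nu$, a starting point $w_0$, and a bound $R\ge D_h(w^o,w_0)$. They share randomness and have unlimited memory and computation. Only agent $k$ knows $J_k$.

In a *contact*, the server sends one agent a point $w$ and any other information. The agent returns the exact gradient $\nabla J_k(w)$ and a string of $B$ bits. The string may depend arbitrarily on $J_k$ and on everything the agent has seen. In a *round*, the server contacts any set of agents simultaneously. All choices may be adaptive. The server finally outputs a point $w$, which is an *$\varepsilon$-solution* if $J(w)-J(w^o)\le\varepsilon$.

A *network protocol* has no server. In each round, every agent sends $B$ bits to each of its neighbors in a connected graph, and a designated agent produces the output. In both models, rounds and contacts are counted in the worst case. Some limit on $B$ is necessary, since otherwise each agent could transmit its cost.

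To match the lower bound on contacts, we use the following scheme, which exchanges only gradients. Its epoch structure is that of SVRG [22]. Fix $\alpha\in(0,1/8]$, let $\rho\triangleq1-\alpha$, and fix integers $m,I,S$. Given an anchor $y$, define the dilated kernels:

$$h_j(w)\triangleq\rho^{-j}D_h\big(y+\rho^j(w-y),\,y\big),\qquad\Phi\triangleq\sum_{j=0}^mh_j\tag{5}$$

We write $\boldsymbol x\sim\mathrm{Gibbs}(Q,\tau)$ when $\boldsymbol x$ has density proportional to $\exp(-MQ/\tau)$. The first anchor is:

$$\boldsymbol y_0\sim\mathrm{Gibbs}\big(\nabla J(w_0)^{\mathsf T}(\cdot-w_0)+\delta D_h(\cdot,w_0),\ \delta R\big)\tag{6}$$

In epoch $s=1,\dots,S$, the server sets $y=\boldsymbol x_0=\boldsymbol y_{s-1}$ and stores $\nabla J_k(y)$ for every $k$. For $i=1,\dots,I$, it contacts a uniformly random agent $k$ and computes:

$$\begin{aligned}\boldsymbol g_i&=\nabla J_k(\boldsymbol x_{i-1})-\nabla J_k(y)+\rho\nabla J(y)\\Q_i(w)&=\boldsymbol g_i^{\mathsf T}(w-y)+2\delta\big(D_\Phi(w,\boldsymbol x_{i-1})+h_m(w)\big)\\\boldsymbol x_i&\sim\mathrm{Gibbs}(Q_i,\tau_s),\qquad\tau_s\triangleq\tfrac38\delta R(4\alpha)^s\end{aligned}\tag{7}$$

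The next anchor $\boldsymbol y_s$ is drawn uniformly from $\boldsymbol x_1,\dots,\boldsymbol x_I$. The output is $\boldsymbol y_S$.

## 3. ANALYSIS

### 3.1. Modeling Conditions

**Assumption 1.** *The functions $h,J_1,\dots,J_K$ are differentiable on $\mathbb R^M$, the kernel $h$ is $1$-strongly convex, and:*

$$0\le D_{J_k}\le\delta D_h\ \text{ for all }k,\qquad D_J\ge\nu D_h,\qquad D_h(w^o,w_0)\le R\tag{8}$$

Unlike [1], we ask for convexity and relative smoothness of each local cost, and we impose no gradient noise condition. Define:

$$\ell\triangleq\ln\frac{\nu R}{\varepsilon},\qquad\mathcal N\triangleq K+\frac{K\ell}{\ln\left(1+\dfrac{K}{\kappa\min\{K,\ln M\}}\right)}\tag{9}$$

### 3.2. Communication Lower Bounds

**Theorem 1 (Limits of arbitrary protocols).** *There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $B\ge3$, $\kappa\ge C$, $\varepsilon\le\nu R/C$, and*

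$$M\ge(K\kappa\ell\ln B)^C\tag{10}$$

*For each statement below, there are $h$ and $w_0$, depending only on these parameters, for which it holds. The statements concern protocols that return an $\varepsilon$-solution with probability at least $2/3$ for all costs satisfying Assumption 1.*

*(a) Every such protocol uses at least $c\kappa\ell$ rounds.*

*(b) Every such protocol makes at least $c\mathcal N$ contacts.*

*(c) If a network contains two sets of at least $K/4$ agents at distance $D\ge1$, every such network protocol uses at least $cD\kappa\ell$ rounds.*

*Proof.* Appendices A and B. □

Condition (10) permits messages of $\exp(M^{\Omega(1)})$ bits. The theorem thus covers exact local solvers and derivative tensors of any fixed order, sent to any precision within this budget.

### 3.3. Convergence Analysis

**Theorem 2 (A matching scheme).** *Let Assumption 1 hold and let $\varepsilon\le\delta R$. Set:*

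$$S=\left\lceil\frac{\ln(18\delta R/\varepsilon)}{\ln(1/(4\alpha))}\right\rceil,\quad\Gamma=6(S+1),\quad m=\left\lceil\frac2\alpha\ln\frac{1200\kappa^2\Gamma M}{\alpha^3}\right\rceil,\quad I=\left\lceil\frac{2\kappa(m+1)}{\alpha}\right\rceil\tag{11}$$

*Then (6)–(7) returns an $\varepsilon$-solution with probability at least $2/3$, using $K+S(K+I)$ contacts.*

*Proof.* Appendix C. □

**Corollary 1.** *Let the conditions of Theorem 1 hold, with $\varepsilon\le\nu R/\kappa$. In the worst case over kernels, the optimal number of rounds is $\Theta(\kappa\ell)$ and the optimal number of contacts is $\Theta(\mathcal N)$. Each is attained by a protocol that exchanges only gradients.*

*Proof.* Here $\ln(\delta R/\varepsilon)\le2\ell$. By (4), mirror descent uses $O(\kappa\ell)$ rounds and $O(K\kappa\ell)$ contacts. The latter is $O(\mathcal N)$ when $K\le\ln M$.

Otherwise, let $x=K/(\kappa\ln M)$ and $\alpha=\min\{1/8,x^{-1/2}\}$. By (10), $m=O(\alpha^{-1}\ln M)$, so $I=O(K+\kappa\ln M)$. For $x\le64$ we have $S=O(\ell)$, and for $x>64$ we have $S=O(1+\ell/\ln x)$. Both cases give $O(\mathcal N)$ contacts. □

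For $K\le\kappa\ln M$, the optimal number of contacts is of order $\kappa\ell\min\{K,\ln M\}$. In the worst case, partial participation therefore saves more than a constant factor only when $K$ is large compared with $\ln M$. If at most $L$ agents take part in each round, as in [1], then $\Omega(\kappa\ell+\mathcal N/L)$ rounds are necessary.

## 4. EXAMPLES: THE ENTROPY AND THE EUCLIDEAN KERNEL

The kernel in Theorem 1 is public, but it is built for the proof. The same construction also applies to standard kernels. In this section there are two agents, the costs are convex and $\delta$-smooth relative to $h$, and no strong convexity is assumed. On the simplex, gradients are queried in the relative interior.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for $B\ge3$ and every protocol that finds an $\varepsilon$-solution with probability at least $2/3$ on all such costs.*

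*(a) Let $h(w)=\sum_iw_i\ln w_i$ on the probability simplex in $\mathbb R^M$. If $\delta/\varepsilon\ge C$ and $M\ge((\delta/\varepsilon)\ln B)^C$, at least $c\delta/\varepsilon$ rounds are needed.*

*(b) Let $h(w)=\frac12\|w\|^2$, and let some minimizer satisfy $\frac12\|w^o\|^2\le R$. If $\delta R/\varepsilon\ge C$ and $M\ge((\delta R/\varepsilon)\ln B)^C$, at least $c\sqrt{\delta R/\varepsilon}$ rounds are needed.*

*Proof.* Appendix D. □

Part (a) matches (4) up to a factor $\ln M$. It extends the conclusion of [5] to randomized protocols with arbitrary local computation, at the price of a larger polynomial dimension. Part (b) matches accelerated gradient descent. For general smooth convex costs, it gives the round bound of [10] without the structural restriction on the algorithm.

## 5. CONCLUSION

For worst-case kernels in high dimension, we determined how many rounds and how many contacts distributed relatively smooth optimization requires. Unlimited local computation and very long messages improve neither count by more than a constant factor.

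The results have three limitations. The two optima are not claimed for a single protocol. The scheme (7) requires log-concave sampling at the server, whose computational cost we do not count. Finally, the hard costs have exponentially long descriptions, as they must in order to defeat such long messages, so the bounds do not extend to quadratic costs.

## A. THE HIDDEN LEAF PROBLEM

### A.1. A communication bound

Fix a number of players $P\in\{2,K\}$ and a depth $T\ge1$. Let $t=\lfloor P/2\rfloor$ and $B'=K^3(B+M^2)$. Let $b$ be the smallest multiple of $4$ that is at least $16T+2\log_2B'$.

There is a linear code $\mathcal C\subset\mathbb F_2^{P\times b}$ of dimension $3Pb/4$ with two properties:

- Distinct codewords differ in at least $Pb/32$ positions.
- Any $t$ rows of a uniformly random codeword are jointly uniform.

To see this, take a random generator matrix. The binary entropy of $1/32$ is below $0.201$, so the first property fails with probability at most $2^{-0.049Pb}$. The second fails with probability at most $2^P2^{tb-3Pb/4}\le2^{P-Pb/4}$. The sum is less than one.

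Consider the tree whose nodes at depth $j\le T$ are the sequences in $\mathcal C^j$. Player $k$ holds a label $X_k(v)\in\mathbb F_2^b$ for each node $v$ of depth less than $T$. The input law $\mathcal D_T$ is as follows.

1. Draw a uniform *hidden leaf* $(c_1^*,\dots,c_T^*)$, and let $v_j^*=(c_1^*,\dots,c_j^*)$.
2. Let $X_k(v_{j-1}^*)$ be row $k$ of $c_j^*$.
3. Draw all other labels independently and uniformly.

The players write on a public board. The board and the shared randomness determine who writes next, when a phase ends, and the output. In one *phase*, at most $t$ players write, and they write at most $B'$ bits in total.

**Lemma 1.** *A protocol with at most $T$ phases outputs the hidden leaf with probability less than $2/3$.*

*Proof.* First suppose that a set of $t$ permitted writers is fixed in advance for each phase. Let $N=2^{Pb/4}$. Keeping $b$ fixed, we show by induction on the depth that the success probability is at most $T\sqrt{B'/N}$. By averaging, we may assume that the protocol is deterministic.

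Let $A$ be the first set of writers, and let $c_A$ denote the corresponding rows of a codeword $c$. The labels of any $t$ players are independent and uniform under $\mathcal D_T$, by the second code property and induction on the depth. It follows that the labels of $A$ below the root are uniform and independent of $c_1^*$. Given its rows in $A$, the codeword $c_1^*$ is uniform on a coset of size at least $N$. This proves the case $T=1$.

Now let $T>1$. Write $Y_c$ for the labels of $A$ in the subtree at child $c$. Let $\Pi_r$ be the first-phase transcript when the root labels of $A$ equal $r$. It is a function of the independent variables $Y_c$, so mutual information satisfies:

$$\sum_{c\in\mathcal C}\mathsf I(\Pi_r;Y_c)\le\mathsf H(\Pi_r)\le B'\tag{12}$$

Let $\Pi$ be the actual transcript. Let $Z$ consist of all labels in the subtree at $c_1^*$, together with $c_2^*,\dots,c_T^*$. Given $c_1^*=c$, the variable $Z$ has law $\mathcal D_{T-1}$, and $\Pi$ depends on $Z$ only through $Y_c$. Thus $\mathsf I(\Pi;Z\mid c_1^*=c)=\mathsf I(\Pi_{c_A};Y_c)$. Averaging (12) over each coset gives:

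$$\mathsf I(\Pi;Z\mid c_1^*)\le B'/N\tag{13}$$

By Pinsker's inequality, the law of $Z$ given $(c_1^*,\Pi)$ is within total variation $\sqrt{B'/N}$ of $\mathcal D_{T-1}$ on average.

Fix a value $(c,\pi)$ of this pair. Given $c_1^*=c$ and $Z$, the players' labels outside the subtree are independent. The event $\Pi=\pi$ is an intersection of events, each involving the labels of one player. After conditioning on it, the outside labels therefore remain independent across players. Moreover, the law for player $k$ depends on $Z$ only through that player's own labels.

Given an input of depth $T-1$, each player can hence sample its outside labels privately, arbitrarily if the conditional law is undefined. The players then run the remaining phases from the board $\pi$. On average over $(c,\pi)$, this loses at most $\sqrt{B'/N}$ in success probability. The induction is complete.

An adaptive protocol follows one of at most $2^{PT}$ sequences of writer sets. For each sequence, apply the bound to the protocol that aborts when it deviates from that sequence. The total success probability is at most $2^{PT}T\sqrt{B'/N}\le T2^{-PT}<2/3$. □

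### A.2. Embedding the tree

Let $1\le a\le P$, with $a\le\lceil(\log_2M)/10\rceil$. Partition the players into $g=\lceil P/a\rceil$ groups of size at most $a$. A *cell* consists of the positions of one group in one column, so there are $n=gb$ cells. Set:

$$\theta=\frac{2^{-a-11}}{PT},\qquad\omega=\frac{\theta^2}{18Tn}\tag{14}$$

Let $q$ be the smallest power of two that is at least $PbT/\omega$. Assign distinct polynomials of degree less than $PbT$ over $\mathbb F_q$ to the nodes at each depth. Their graphs $S_v\subset\mathbb F_q^2$ have $q$ elements. Two different graphs at the same depth share at most $\omega q$ elements.

We use coordinates $(j,s,i,z)$, where $1\le j\le T$, $s\in\mathbb F_q^2$, $i$ is a cell, and $z$ is a bit pattern on that cell. Their number is at most:

$$Tq^2n2^a=O\big(2^{5a}(PbT)^9\big)=O\big(\sqrt M(KbT)^9\big)\tag{15}$$

In Theorem 1 we will have $T\le\kappa\ell$. In Theorem 3 we will have $T\le\delta/\varepsilon$ or $T\le\delta R/\varepsilon$. Since $b=O(T+\ln(KBM))$, the dimension conditions make (15) at most $M$ when $C$ is large enough. Unused coordinates are set to zero.

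To a leaf $(c_1,\dots,c_T)$ with ancestors $v_j$, assign the *leaf vector* that equals $1/q$ at the coordinates with $s\in S_{v_{j-1}}$ and $z=c_j|_i$, and zero elsewhere. Its entries sum to $Tn$, and its norm is $r_0\triangleq\sqrt{Tn/q}$. Let $x^*$ be the vector of the hidden leaf. Let $\mathcal P$ be the convex hull of all leaf vectors, and let $x(\lambda)$ be the mixture with weights $\lambda$.

A *triple* $e=(v,i,z)$ consists of a node of depth $j-1$, a cell, and a pattern. Its *level* is $j(e)=j$. Define:

$$y_e(x)\triangleq\sum_{s\in S_v}x_{j,s,i,z}\tag{16}$$

Let $m_e(\lambda)$ be the mass of the leaves below $v$ with $c_j|_i=z$. The intersection bound gives:

$$m_e(\lambda)\le y_e(x(\lambda))\le m_e(\lambda)+\omega\tag{17}$$

Player $k$ *objects* to $e$ if cell $i$ has a position in row $k$ at which $z$ disagrees with $X_k(v)$.

## B. PROOF OF THEOREM 1

### B.1. Costs that identify the hidden leaf

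We build an instance for $P$ players. After scaling the costs and the kernel, we may take $\delta=2$, $\nu=2/\kappa\le1/2$ and $R=1/(64\nu)$. Set:

$$a=\min\left\{P,\left\lceil\frac{\log_2M}{10}\right\rceil\right\},\quad\gamma=\frac1{1+256\nu g},\quad T=\left\lfloor\frac{\ln(\nu R/(16\varepsilon))}{\ln(1/\gamma)}\right\rfloor\tag{18}$$

Assume for now that $T\ge1$. Then $T\le\kappa\ell$ and $\gamma^T/512\ge2\varepsilon$.

Let $\sigma$ be a smooth convex function that vanishes on $(-\infty,\theta]$ and has slope one on $[2\theta,\infty)$. It is nondecreasing and $1$-Lipschitz, and $\sigma(y)\ge y-2\theta$. Define:

$$H=\frac1b\sum_e\gamma^{j(e)}\sigma(y_e),\qquad G_k=\frac1b\sum_{e:\ k\text{ objects}}\gamma^{j(e)}\sigma(y_e),\qquad F=2\nu H+\frac1P\sum_kG_k\tag{19}$$

The function $H$ does not depend on the labels. Both $G_k$ and $H-G_k$ are convex. By (17), $G_k(x^*)=0$, and every leaf vector $x$ satisfies:

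$$H(x)\le\nabla H(x)^{\mathsf T}x\le\frac{g\gamma}{1-\gamma}=\frac R4\tag{20}$$

**Lemma 2.** *If $\lambda$ gives the hidden leaf mass at most $1/2$, then some $x'\in\mathcal P$ satisfies $F(x')\le F(x(\lambda))-\gamma^T/512$.*

*Proof.* Let $p_j$ be the mass of the leaves that first differ from the hidden leaf at position $j$. Let $\mathcal J=\{j:p_j\ge1/(4T)\}$, so that $\sum_{j\in\mathcal J}p_j\ge1/4$. Obtain $x'$ by moving to the hidden leaf all mass whose first difference lies in $\mathcal J$. Put $E_l=\sum_{j\in\mathcal J,\,j\le l}p_j$. Only this part of the moved mass changes coordinates of level $l$.

A triple $e=(v,i,z)$ of level $l$ has coefficient $\gamma^l(2\nu+d_e/P)/b\le2\gamma^l/b$ in $F$, where $d_e$ is the number of objecting players. There are three types.

1. *$v\ne v_{l-1}^*$.* The value $y_e$ increases by at most $\omega E_l$. By (17), $\sigma(y_e(x'))>0$ requires mass more than $\theta/2$ on $e$. This holds for at most $2/\theta$ triples per cell. The total increase is at most $4P\omega\gamma^lE_l/\theta$.

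2. *$v=v_{l-1}^*$ and $z\ne c_l^*|_i$.* The value $y_e$ does not increase. If $l\in\mathcal J$, then $\sigma(y_e)$ drops from at least $m_e(\lambda)-2\theta$ to zero. The distance of the code gives $\sum_em_e(\lambda)d_e/(Pb)\ge p_l/32$ over these triples.

3. *$v=v_{l-1}^*$ and $z=c_l^*|_i$.* Here $d_e=0$. If $l\notin\mathcal J$, then $y_e$ increases by at most $E_{l-1}$. If $l\in\mathcal J$, it increases by at most $E_{l-1}$ plus the mass of the type 2 triples in the same cell. This additional increase is canceled by the $2\nu$ part of their coefficients.

Summing these changes gives:

$$\begin{aligned}F(x(\lambda))-F(x')&\ge\sum_{l\in\mathcal J}\gamma^l\Big(\frac{p_l}{32}-2^{a+2}P\theta\Big)-\sum_{l=1}^T\gamma^l\Big(2\nu gE_{l-1}+\frac{4P\omega}\theta E_l\Big)\\&\ge\sum_{j\in\mathcal J}\gamma^jp_j\Big(\frac1{32}-2^{a+4}PT\theta-\frac{2\nu g\gamma}{1-\gamma}-\frac{4PT\omega}\theta\Big)\end{aligned}\tag{21}$$

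By (14) and (18), each subtracted term is at most $1/128$. The result is at least $\gamma^T/512$. □

### B.2. Extension to the whole space

Let $w_0$ be a fixed leaf vector and let $\eta=\varepsilon/4$. Choose a smooth $\chi:\mathbb R^M\to[0,1]$ that equals one for $\|x\|\le2r_0$ and is supported in $\|x\|<3r_0$. Write $\mathcal P=\{x:L_i(x)\le0\text{ for all }i\}$ with finitely many affine $L_i$. For $\zeta,A>0$, set:

$$\psi(x)=\sum_i(L_i(x))_+^3+\zeta(\|x\|^2-2r_0^2),\qquad\Xi=e^{A\psi},\qquad\mathcal U=\{\psi\le\zeta r_0^2\}\tag{22}$$

The set $\mathcal U$ lies in the ball of radius $\sqrt3r_0$, and it shrinks to $\mathcal P$ as $\zeta\downarrow0$. Write $\bar x$ for the projection of $x$ onto $\mathcal P$. There are finitely many labelings. We can therefore fix $\zeta$ so that, for all of them and all $x\in\mathcal U$:

$$|F(x)-F(\bar x)|\le\eta,\qquad|\nabla H(w_0)^{\mathsf T}(x-\bar x)|\le\eta\tag{23}$$

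We have $\nabla^2\Xi\succeq2\zeta Ae^{A\psi}I_M$ everywhere. Also, $\psi\le-\zeta r_0^2$ on $\mathcal P$ and $\psi>\zeta r_0^2$ outside $\mathcal U$. For large $A$, it follows that:

- $\Xi\le\eta$ on $\mathcal P$, and $3r_0\|\nabla\Xi(w_0)\|\le\eta$.
- Outside $\mathcal U$, $\Xi\ge R$ and $\nu\nabla^2\Xi\succeq\pm\nabla^2(\chi G_k)$ for all labelings.

Define:

$$h=H+\Xi,\qquad J_k=\chi G_k+2\nu h\tag{24}$$

The kernel does not depend on the labels. It is strongly convex, and rescaling the variable makes it $1$-strongly convex without changing anything else.

On $\mathcal U$ we have $2\nu\nabla^2h\preceq\nabla^2J_k\preceq(1+2\nu)\nabla^2h$. Outside $\mathcal U$ we have $\nu\nabla^2h\preceq\nabla^2J_k\preceq3\nu\nabla^2h$. This verifies the first two conditions in (8).

Let $w$ be an $\varepsilon$-solution. Then $2\nu h(w)\le J(w)\le2\nu h(x^*)+\varepsilon$. By (20), $h(w)\le R/3$, and so $w\in\mathcal U$. Apply this to $w^o$, and note that $\nabla H(w_0)$ and the points of $\mathcal P$ have nonnegative entries. We obtain the third condition:

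$$D_h(w^o,w_0)\le h(w^o)+\nabla h(w_0)^{\mathsf T}(w_0-w^o)\le\frac R3+\frac R4+2\eta\le R\tag{25}$$

*Solutions reveal the leaf.* Write $\bar w=x(\lambda)$ in any way. If the hidden leaf had mass at most $1/2$, then Lemma 2 and (23) would give:

$$J(w)\ge F(\bar w)-\eta\ge F(x')+2\varepsilon-\eta\ge J(x')+2\varepsilon-2\eta>J(w^o)+\varepsilon\tag{26}$$

This is a contradiction. The hidden leaf is thus the unique leaf of mass above $1/2$, and it can be computed from $w$ alone.

*Exact gradients cost few bits.* For $\|w\|\ge3r_0$, the gradient $\nabla J_k(w)$ does not depend on the labels. Otherwise, it is determined by the objections of $k$ to the triples with $y_e(w)>\theta$. Let $N_w$ be their number. The functionals $y_e$ have squared norm $q$ and pairwise inner products at most $\omega q$. The Cauchy–Schwarz inequality gives:

$$N_w^2\theta^2\le9r_0^2q\,(N_w+N_w^2\omega)=9TnN_w+N_w^2\theta^2/2\tag{27}$$

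Hence $N_w\le1/\omega\le M$. The set of these triples is public, so $M$ bits convey the exact gradient.

### B.3. The three bounds

**Part (b).** Take $P=K$ and write all replies on the board. The actions of the server are then public. Any $t$ consecutive contacts form a phase. By Lemma 1, more than $Tt\ge TK/3$ contacts are needed.

We have $\ln(\nu R/(16\varepsilon))\ge\ell/2$ and $256\nu g=O\big(K/(\kappa\min\{K,\ln M\})\big)$. Therefore $K(T+1)=\Omega(\mathcal N)$, which proves the claim when $T\ge1$.

If $T=0$, it suffices to prove a bound of $K/3$. Take $h=\frac12\|\cdot\|^2$ and $w_0=0$. Give every agent the cost $\nu h$, and add $\pm K\nu\sqrt{2R}\,w_1$ to the cost of one agent. The agent and the sign are uniformly random. An $\varepsilon$-solution reveals the sign, while a protocol with $n_c$ contacts finds the sign with probability at most $1/2+n_c/(2K)$.

**Part (a).** Take the instance for $P=2$ with smoothness constant $\delta/2$. Then $g\le2$ and $T=\Omega(\kappa\ell)$, and $T\ge6$ when $C$ is large enough.

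Let $\mathcal A_1,\mathcal A_2$ be disjoint sets of at least $K/4$ agents. Give each agent in $\mathcal A_k$ the cost of player $k$ multiplied by $K/(2|\mathcal A_k|)$. Give any other agent the zero cost. The average is unchanged, and Assumption 1 holds. The two players simulate each round in two phases, so more than $T/2$ rounds are needed.

**Part (c).** Use the same costs, with $\mathcal A_1,\mathcal A_2$ at distance $D$. Divide time into blocks of $D$ rounds. Suppose that all messages sent by the two sets before a block are on the board. The states of all other agents are then public.

Within the block, messages sent by one set cannot influence messages sent by the other. Each player can therefore compute all messages of its set for that block. There are at most $K^2DB\le B'$ bits of them, so the block takes two phases. One last phase announces the decoded leaf. Lemma 1 shows that a protocol with $n_r$ rounds satisfies $2\lceil n_r/D\rceil+1>T$. Thus $n_r>D(T-3)/2$. □

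## C. PROOF OF THEOREM 2

The first lemma takes the place of a gradient noise bound.

**Lemma 3.** *Let the anchor be $y=0$. If $0\le D_f\le\delta D_h$, $f(0)=0$ and $\nabla f(0)=0$, then for all $x,w$:*

$$\nabla f(x)^{\mathsf T}(\rho x-w)\le\delta\big(D_\Phi(w,x)+h_m(x)\big)\tag{28}$$

*Proof.* Let $d_j=\nabla f(\rho^jx)$. Convexity gives:

$$\begin{aligned}f(\rho^jw)&\ge f(\rho^{j+1}x)+\rho^jd_{j+1}^{\mathsf T}(w-\rho x)\\f(\rho^jx)&\le f(\rho^{j+1}x)+\rho^j\alpha\,d_j^{\mathsf T}x\end{aligned}$$

Subtracting yields:

$$\rho^{-j}D_f(\rho^jw,\rho^jx)\ge(d_j-d_{j+1})^{\mathsf T}(\rho x-w)\tag{29}$$

Since $f\ge0$ and $d_m^{\mathsf T}x\ge0$, we also have:

$$\rho^{-m}\big(D_f(\rho^mw,\rho^mx)+f(\rho^mx)\big)\ge d_m^{\mathsf T}(\rho x-w)\tag{30}$$

Add (29) for $j<m$ to (30), and apply $D_f\le\delta D_h$. □

The second lemma shows that the last dilation is small at a randomly drawn anchor. Its first identity is the usual estimate for Gibbs measures; compare [23].

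**Lemma 4.** *Let $Q$ be differentiable and strongly convex, and let $\boldsymbol x\sim\mathrm{Gibbs}(Q,\tau)$. For all $u$, $r\in(0,1)$ and $G>0$:*

$$\mathbb E\{Q(\boldsymbol x)+D_Q(u,\boldsymbol x)\}=Q(u)+\tau\tag{31}$$

$$\mathbb E\left\{\frac{D_h(\boldsymbol x+r(u-\boldsymbol x),\boldsymbol x)}r\,\mathbb 1_{D_h(u,\boldsymbol x)\le G}\right\}\le GrM\left(1+\frac{\mathbb ED_Q(u,\boldsymbol x)}\tau\right)\tag{32}$$

*Proof.* Integration by parts along rays from $u$ gives $\mathbb E\nabla Q(\boldsymbol x)^{\mathsf T}(\boldsymbol x-u)=\tau$, which is (31). At the minimizer of $Q$, this yields $\mathbb EQ(\boldsymbol x)\le\min Q+\tau$. Hence $\Delta\triangleq Q(u)-\min Q\le\mathbb ED_Q(u,\boldsymbol x)$.

Let $\boldsymbol x'=\boldsymbol x+r(u-\boldsymbol x)$. Convexity gives $Q(\boldsymbol x')\le Q(\boldsymbol x)+r\Delta$. By a change of variables, every measurable $\phi\ge0$ satisfies:

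$$\mathbb E\phi(\boldsymbol x)\ge(1-r)^Me^{-Mr\Delta/\tau}\,\mathbb E\phi(\boldsymbol x')$$

If also $\phi\le G$, then $\mathbb E\phi(\boldsymbol x')-\mathbb E\phi(\boldsymbol x)\le GrM(1+\Delta/\tau)$. The three-point identity reads:

$$D_h(u,\boldsymbol x)-D_h(u,\boldsymbol x')=\frac1rD_h(\boldsymbol x',\boldsymbol x)+\frac{1-r}rD_h(\boldsymbol x,\boldsymbol x')$$

Choosing $\phi=(G-D_h(u,\cdot))_+$ proves (32). □

*One epoch.* Define:

$$V(y)\triangleq\nabla J(y)^{\mathsf T}(y-w^o)=J(y)-J(w^o)+D_J(w^o,y),\qquad U(y)\triangleq V(y)+\frac{2\delta}\alpha h_m(w^o)\tag{33}$$

Here $h_m$ is anchored at $y$. Note that $V(y)$ bounds both $J(y)-J(w^o)$ and $\nu D_h(w^o,y)$.

Condition on the anchor and translate it to $y=0$. Let $f_k=D_{J_k}(\cdot,0)$ and $f=D_J(\cdot,0)$. Set:

$$A_i(u)=\delta\big(D_\Phi(u,\boldsymbol x_i)+h_m(\boldsymbol x_i)\big),\qquad Y_i(u)=2A_i(u)-\nabla f(\boldsymbol x_i)^{\mathsf T}(\rho\boldsymbol x_i-u)$$

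By Lemma 3, $Y_i(u)\ge A_i(u)\ge0$.

Apply (31) to $Q_i$, using $D_{Q_i}\ge2\delta D_\Phi$. Then apply (28) to $f_k$, with $x=\boldsymbol x_{i-1}$ and $w=\boldsymbol x_i$. Averaging over $k$, conditionally on the past, we find:

$$\mathbb E\{2A_i(u)+\rho\nabla J(0)^{\mathsf T}(\boldsymbol x_i-u)\}\le Y_{i-1}(u)+2\delta h_m(u)+\tau_s\tag{34}$$

The expression in braces equals $Y_i(u)+\nabla J(\boldsymbol x_i)^{\mathsf T}(\rho\boldsymbol x_i-u)+\alpha\nabla J(0)^{\mathsf T}u$. Add (34) at $u=w^o$ to $\alpha/\rho$ times (34) at $u=0$. With $\bar Y_i=Y_i(w^o)+(\alpha/\rho)Y_i(0)$, this gives:

$$\mathbb E\{\bar Y_i+V(\boldsymbol x_i)\}\le\bar Y_{i-1}+\alpha U(y)+2\tau_s\tag{35}$$

Convexity implies $h_j\le h_0$, so $\bar Y_0=2\delta\Phi(w^o)\le2\kappa(m+1)V(y)\le\alpha IV(y)$. Let $\xi=2\alpha U(y)+2\tau_s$. Summing (35), and using $D_{Q_i}\le4\delta D_\Phi$, we obtain conditionally on the anchor:

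$$\mathbb EV(\boldsymbol y_s)\le\xi,\qquad\mathbb ED_{Q_i}(w^o,\boldsymbol x_i)\le4\,\mathbb E\bar Y_i\le4I\xi\tag{36}$$

*Induction over epochs.* Let $e_s=3\delta R(4\alpha)^s$, so that $\tau_s=e_s/8$. Let $\mathcal G_s$ be the event that $V(\boldsymbol y_j)\le\Gamma e_j$ for all $j\le s$, and let $\mathcal G_{-1}$ be the whole space. We claim:

$$\mathbb E\{V(\boldsymbol y_s)\mathbb 1_{\mathcal G_{s-1}}\}\le\tfrac34e_s,\qquad\mathbb E\{U(\boldsymbol y_s)\mathbb 1_{\mathcal G_s}\}\le e_s\tag{37}$$

If (37) holds at $s-1$, then $\mathbb E\{\xi\mathbb 1_{\mathcal G_{s-1}}\}\le\frac34e_s=6\tau_s$. The first inequality follows from (36).

For the second, apply (32) to each $\boldsymbol x_i$, with $u=w^o$, $r=\rho^m$ and $G=\Gamma e_s/\nu$. Averaging over $i$ gives:

$$\mathbb E\{(U-V)(\boldsymbol y_s)\mathbb 1_{\mathcal G_s}\}\le\frac{2\kappa\Gamma M\rho^m(1+24I)}\alpha\,e_s\le\frac{e_s}4\tag{38}$$

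The last step uses (11), $\rho^m\le e^{-\alpha m}$, and $I\le6\kappa m/\alpha\le6\kappa e^{\alpha m/2}/\alpha^2$.

For $s=0$, relations (6), (8) and (31) give $\mathbb E\{J(\boldsymbol y_0)-J(w^o)+\delta D_h(w^o,\boldsymbol y_0)\}\le2\delta R$. This implies the first inequality in (37). It also gives (38) with $3$ in place of $1+24I$.

By (37) and Markov's inequality, $\mathcal G_S$ fails with probability at most $(S+1)/\Gamma=1/6$. The probability that $\mathcal G_S$ holds and $V(\boldsymbol y_S)>\varepsilon$ is at most $e_S/\varepsilon\le1/6$. □

## D. PROOF OF THEOREM 3

Scale to $\delta=1$ and use Appendix A with $P=2$ and $a=1$, so that $n=2b$. Define:

$$\mathcal W_k=\{u\in\mathcal P:\ y_e(u)\le\omega\text{ whenever player }k\text{ objects to }e\}\tag{39}$$

By (17), both sets contain $x^*$.

Player $k$ objects to exactly $Tb$ triples at the nodes $v_0^*,\dots,v_{T-1}^*$. Let $Z_k$ be the set of their $Tbq$ coordinates, and write $u(Z_k)$ for the sum of $u$ over this set. Let $\lambda^*$ denote the mass that $\lambda$ gives the hidden leaf. The definition of $\mathcal W_k$ and the distance of the code give:

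$$u(Z_k)\le Tb\omega\ \text{ for }u\in\mathcal W_k,\qquad\sum_{k=1}^2x(\lambda)(Z_k)\ge\frac{(1-\lambda^*)n}{32}\tag{40}$$

**Part (a).** Let $T=\lfloor1/(2^{13}\varepsilon)\rfloor$. For $u\in\mathcal P$, define the probability vector $\tilde u=u/(2Tn)+\mathbf 1/(2M)$. Set:

$$J_k(w)=\min_{u\in\mathcal W_k}\mathrm{KL}(w\,\|\,\tilde u)\tag{41}$$

Minimizing over the second argument is also the smoothing device of [5]. The cost is convex because $\mathrm{KL}$ is jointly convex. The difference $h-J_k$ is a maximum of linear functions, and hence convex. Thus $J_k$ is differentiable in the relative interior and $1$-smooth relative to $h$. The minimum of $J$ is zero.

Given an $\varepsilon$-solution $w$, let $u_k$ attain (41). Let $u_0=x(\lambda)$ attain the same minimum over $\mathcal P$, which requires no private information. Since $\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\|p')$, we have $\|\sqrt{\tilde u_0}-\sqrt{\tilde u_k}\|^2\le4J_k(w)$. From (40) and $M\ge4Tq^2b$, we have $\tilde u_k(Z_k)\le\omega/2$. Therefore:

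$$\tilde u_0(Z_k)\le2\tilde u_k(Z_k)+2\|\sqrt{\tilde u_0}-\sqrt{\tilde u_k}\|^2\le\omega+8J_k(w)\tag{42}$$

Summing over $k$ and using (40) gives $1-\lambda^*\le64T(2\omega+16\varepsilon)<1/2$.

**Part (b).** Rescale so that $R=r_0^2/2$. Let $T=\lfloor\sqrt{R/\varepsilon}/256\rfloor$ and $J_k=\frac12\operatorname{dist}(\cdot,\mathcal W_k)^2$. These costs are convex and $1$-smooth, and they vanish at $x^*$.

Given an $\varepsilon$-solution, let $u_0=x(\lambda)$ and $u_k$ be its projections onto $\mathcal P$ and $\mathcal W_k$. Projection onto $\mathcal P$ is nonexpansive, so $\|u_0-u_k\|\le2\sqrt\varepsilon$. Hence:

$$u_0(Z_k)\le Tb\omega+2\sqrt{Tbq\varepsilon}=Tb\big(\omega+2\sqrt{\varepsilon/R}\big)\tag{43}$$

By (40), $1-\lambda^*\le32T(\omega+2\sqrt{\varepsilon/R})<1/2$.

In both parts, an $\varepsilon$-solution reveals the hidden leaf. It remains to account for exact gradients. At a query point, $\nabla J_k$ is determined by $u_k$, the unique minimizer over $\mathcal W_k$ of a public strictly convex function. By the optimality conditions and Carathéodory's theorem, $u_k$ remains the minimizer when only some $M$ of the private constraints in (39) are kept. Naming those triples takes at most $M^2$ bits. A round can thus be simulated in two phases, and Lemma 1 shows that more than $T/2$ rounds are needed. □

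## E. REFERENCES

[1] S. Jegnell and S. Vlaski, "Distributed relatively smooth optimization," in *Proc. IEEE CDC*, 2022.

[2] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Mathematics of Operations Research*, 2017.

[3] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM Journal on Optimization*, 2018.

[4] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Mathematical Programming*, 2022.

[5] J. M. Aguirre and D. M. Ostrovskii, "Entropy-smooth convex optimization cannot be accelerated," arXiv:2607.27476, 2026.

[6] R.-A. Dragomir, M. Even, and H. Hendrikx, "Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction," in *Proc. ICML*, 2021.

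[7] J. Zhang, "Stochastic Bregman proximal gradient method revisited: Kernel conditioning and painless variance reduction," arXiv:2401.03155, 2024.

[8] C. Traoré and P. Ochs, "Bregman stochastic proximal point algorithm with variance reduction," arXiv:2510.16655, 2025.

[9] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," in *Proc. ICML*, 2020.

[10] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NIPS*, 2015.

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[12] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NIPS*, 2016.

[13] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, 1987.

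[14] J. H. Korhonen and D. Alistarh, "Towards tight communication lower bounds for distributed optimisation," in *Proc. NeurIPS*, 2021.

[15] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *Proc. PODS*, 2019.

[16] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, 1993.

[17] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *Journal of Computer and System Sciences*, 1998.

[18] P. Sen and S. Venkatesh, "Lower bounds for predecessor searching in the cell probe model," *Journal of Computer and System Sciences*, 2008.

[19] A. Shamir, "How to share a secret," *Communications of the ACM*, 1979.

[20] N. Nisan and A. Wigderson, "Hardness vs randomness," *Journal of Computer and System Sciences*, 1994.

[21] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," in *Proc. NIPS*, 2016.

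[22] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NIPS*, 2013.

[23] A. T. Kalai and S. Vempala, "Simulated annealing for convex optimization," *Mathematics of Operations Research*, 2006.
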